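# Distance from equilibrium in heterogeneous multi-strategy network games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an $m$-strategy network game with conformists, rebels, and stubborn agents can be from having a pure strategy Nash equilibrium (PNE). The distance is the least $t$ for which some pure profile leaves no player a gain larger than $t$. If every player lies on at most $k$ conformist-rebel edges, the distance is at most $k$. We construct games in which it exceeds $k/11$, and we prove that it is $O(\sqrt k)$ if no two conformists, or no two rebels, are adjacent. Suppose further that every conformist has exactly $\ell<k$ conformist neighbors, and that one fixed strategy is a most common one among the stubborn neighbors of every conformist. Then the worst-case distance is $\Theta(\min\{k-\ell,\ \ell+\sqrt k\})$, with constants independent of $m$, and it equals $k-\ell$ when $\ell+1\ge 10k/11$. For $m=2$ the examples have no stubborn agents. Finally, already for $m=2$, it is NP-hard to distinguish games with a PNE from games at distance $\Omega(k)$.

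*Keywords:* Network game, Heterogeneous players, Approximate pure equilibrium, Potential game, Discrepancy

## 1. Introduction

Network games of pure coordination and of pure anti-coordination are potential games, so each has a PNE (Monderer and Shapley, 1996). This guarantee disappears when the two motives meet. A conformist, who wants to match its neighbors, and an adjacent rebel, who wants to differ from them, play matching pennies. Populations that mix these types with stubborn agents are used to model fashion and opinion formation. We call the resulting games CRS games.

Existing work has mostly asked whether a PNE exists. For two strategies the question is NP-complete (Cao and Yang, 2014), and homophily gives sufficient conditions (Zhang et al., 2018; Cao et al., 2026). Pei et al. (2026) treat $m$ strategies. Their Theorem 1 gives a PNE if (i) there is no conformist-rebel (CR) edge, or (ii) for some strategy $a$, at least half of the neighbors of each conformist are conformists or stubborn agents playing $a$. They also prove nonexistence in a broad class of sparse random networks. They conclude that conformist neighbors favor equilibrium and that numerous CR edges obstruct it.

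Less is known about the size of the failure. Call the largest gain available to a player its *regret*. In the obstruction $M^*$ of Pei et al. (2026), the regret is only one. For two strategies and no stubborn agents, Shen and Lin (2021) study an equivalent max-min utility, and the bound of Goto and Sano (2026) gives regret at most two on complete multipartite networks. For general Lipschitz games, Azrieli and Shmaya (2013) give the upper bound $O(\sqrt{n\log(nm)})$ with $n$ players, and a lower bound of order $\sqrt n$ from a bipartite matching pennies game. Arieli and Babichenko (2017) relate such bipartite games to discrepancy theory. These lower bounds grow like the square root of the number of opponents. On the other hand, if each player lies on at most $k$ CR edges, ignoring those edges gives regret at most $k$, as is usual for games close to a potential game (Candogan et al., 2011).

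In this paper, we close the gap between $\sqrt k$ and $k$. The worst-case regret is linear in $k$, so the bound obtained by ignoring the CR edges is optimal up to a constant factor. The cause is the presence of conformist-conformist (CC) and rebel-rebel (RR) edges, although neither kind threatens equilibrium in the absence of CR edges. If either kind is missing, the worst case drops to $\Theta(\sqrt k)$.

We also determine the effect of conformist homophily. Suppose that every conformist has exactly $\ell<k$ conformist neighbors, and that one fixed strategy is a most common one among the stubborn neighbors of every conformist. The second assumption is vacuous without stubborn agents. For every $m\ge2$, the worst-case regret is then

$$\Theta\big(\min\{k-\ell,\ \ell+\sqrt k\}\big).$$

It is exactly $k-\ell$ when $\ell+1\ge10k/11$. Thus, near the one-half threshold of Pei et al. (2026), no profile can be guaranteed to do better than placing all conformists on one strategy. Away from the threshold, conformist neighbors can raise the worst-case regret from order $\sqrt k$ to order $k$. The examples have no stubborn agents when $m=2$, and use them to rule out the extra strategies when $m\ge3$. The $O(\sqrt k)$ bound uses the recent proof of the Komlós conjecture, whereas the lower bounds do not.

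Section 2 defines the model. Section 3 proves upper bounds on general networks. Section 4 constructs the matching examples and shows that the linear bound is also a computational barrier. Section 5 discusses the results.

## 2. Model

We use the model of Pei et al. (2026). A CRS game $G$ is played on a finite simple undirected graph with edge set $E$. The players are divided into conformists $C$, rebels $R$, and stubborn agents $S$. The strategy set is $A=\{a_1,\dots,a_m\}$, with $m\ge2$. A profile $\boldsymbol x$ assigns a strategy to each player, and each stubborn agent always receives its fixed strategy. A game without stubborn agents is a *CR game*.

Let $N_i$ be the set of neighbors of $i$, and let $n_i(a)$ be the number of them that play $a$. A conformist earns $n_i(x_i)$ and a rebel earns $|N_i|-n_i(x_i)$. The regret of a player is therefore

$$\operatorname{reg}_i(\boldsymbol x)=\begin{cases}\max_a n_i(a)-n_i(x_i),& i\in C,\\ n_i(x_i)-\min_a n_i(a),& i\in R,\\ 0,& i\in S.\end{cases}$$

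Adding or deleting $j$ edges at a player changes its regret by at most $j$.

**Definition 1.** A profile is a *$t$-equilibrium* if every player has regret at most $t$. We write $\rho(G)$ for the least $t$ such that $G$ has a $t$-equilibrium.

Thus $\rho(G)$ is an integer, and $G$ has a PNE if and only if $\rho(G)=0$. The *CR-degree* of $G$ is the largest number of CR edges at a single player.

**Definition 2.** For integers $k\ge1$ and $\ell\ge0$, the class $\mathcal G_m(k,\ell)$ consists of the $m$-strategy CRS games such that

- (a) the CR-degree is at most $k$;
- (b) every conformist has exactly $\ell$ conformist neighbors;
- (c) for every conformist, no strategy is used by more of its stubborn neighbors than $a_1$.

We put $\rho_m(k,\ell)=\sup\{\rho(G):G\in\mathcal G_m(k,\ell)\}$.

The numbers of RR edges and of stubborn neighbors are not restricted.

## 3. Regret analysis: General network structures

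### 3.1. Benchmark cases

We need two known results.

**Result 1** (Pei et al., 2026, Results 1 and 2). *A CRS game without rebels, or without conformists, has a PNE.*

Indeed, each improving move changes the number of edges with equal strategies at their ends in a fixed direction. A PNE is therefore reached after at most $|E|$ moves.

**Result 2** (Guo et al., 2026). *For every finite family of real vectors $w_1,\dots,w_r$ of Euclidean norm at most one, there are signs $\varepsilon_j\in\{-1,1\}$ with $\|\sum_j\varepsilon_jw_j\|_\infty<3\sqrt{2\pi}$.*

Karingula and Lovett (2026) give an elementary proof with a larger constant. Result 1 alone yields quantitative versions of the two sufficient conditions of Pei et al. (2026).

**Proposition 1.** *(i) A game of CR-degree at most $k$ has a $k$-equilibrium, and one can be found in polynomial time. (ii) Every $G\in\mathcal G_m(k,\ell)$ satisfies $\rho(G)\le\max\{k-\ell,0\}$.*

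*Proof.* Once the strategies of the conformists are fixed, we may treat them as stubborn, and Result 1 gives every rebel regret zero. For (i), let the conformists play a PNE of the game with the rebels deleted. Restoring the rebels raises the regret of each conformist to at most $k$.

For (ii), let all conformists play $a_1$. If conformist $i$ has $s$ stubborn neighbors playing $a_1$, then $n_i(a_1)\ge\ell+s$ and $n_i(a)\le k+s$ for $a\ne a_1$. ∎

### 3.2. General cases

We now improve on Proposition 1 when one of the two types has few internal edges. The first step is a rounding lemma, proved by the binary digit method of Lovász et al. (1986).

**Lemma 1.** *Let $F$ and $P$ be disjoint sets of players such that each $v\in F$ has at most $k$ neighbors in $P$, where $k\ge1$. Given probability vectors $p_v$ on $A$ for $v\in F$, there are strategies $x_v$ with $p_v(x_v)>0$ such that*

$$\Big|\sum_{v\in N_i\cap F}\big(\mathbf 1_{\{x_v=a\}}-p_v(a)\big)\Big|\le11\sqrt k\qquad\text{for all } i\in P,\ a\in A.$$

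*Proof.* Put $\beta=3\sqrt{2\pi}\sqrt{2k}<11\sqrt k$. After an arbitrarily small perturbation that preserves supports, all $p_v(a)$ are multiples of $2^{-j}$ for some $j\ge1$. It suffices to obtain the bound $\beta$ in this case.

For each $v$, the number of strategies $a$ with $2^jp_v(a)$ odd is even. Split these strategies into pairs. To a pair $(a,b)$ of $v$, assign the vector in $\mathbb R^{P\times A}$ with entry $1$ at $(i,a)$ and entry $-1$ at $(i,b)$ for each $i\in N_v\cap P$, and zeros elsewhere. Its norm is at most $\sqrt{2k}$.

Apply Result 2 to all these vectors, divided by $\sqrt{2k}$. If a pair receives the sign $\varepsilon$, add $\varepsilon2^{-j}$ to $p_v(a)$ and subtract it from $p_v(b)$. The new vectors are probability vectors, their supports have not grown, and their entries are multiples of $2^{-(j-1)}$. Each sum $\sum_{v\in N_i\cap F}p_v(a)$ has changed by at most $2^{-j}\beta$. Repeating this for $j-1,\dots,1$ produces point masses, with total change less than $\beta$. ∎

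**Theorem 1.** *Let $G$ have CR-degree at most $k\ge1$. Suppose that every conformist has at most $\ell$ conformist neighbors, or that every rebel has at most $\ell$ rebel neighbors. Then $\rho(G)\le\ell+23\sqrt k$.*

*Proof.* Let $F\in\{C,R\}$ be a type that satisfies the assumption, and let $P$ be the other type. Deleting the edges inside $F$ changes each regret by at most $\ell$. We may therefore assume that $F$ has no internal edges and prove the bound $23\sqrt k$. Put $\sigma=1$ if $P=C$ and $\sigma=-1$ if $P=R$.

We smooth the responses of $F$ by a quadratic penalty, as in Nesterov (2005). Put $\tau=\sqrt k$. For $s\in\mathbb R^A$, let

$$g(s)=\max_p\Big\{\langle p,s\rangle-\frac\tau2\|p\|_2^2\Big\},$$

where $p$ ranges over probability vectors, and let $p^s$ be the maximizer. By strong concavity, the expression in braces is at most $g(s)-\frac\tau2\|p-p^s\|_2^2$. Adding $\langle p,w\rangle$ and maximizing over $p$ gives

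$$g(s+w)\le g(s)+\langle p^s,w\rangle+\frac{\|w\|_2^2}{2\tau}.\tag{1}$$

If $p^s(a)>0$, moving mass from $a$ to any $b$ cannot help, so $s(a)-\tau p^s(a)\ge s(b)-\tau p^s(b)$. Hence

$$p^s(a)>0\quad\Longrightarrow\quad s(a)\ge\max_b s(b)-\tau.\tag{2}$$

For $v\in F$, put $s_v(a)=-\sigma n_v(a)$. Up to an additive constant, this is the payoff of $v$ from playing $a$. It depends only on the strategies of $P\cup S$. Let $e(\boldsymbol x)$ count the edges inside $P\cup S$ whose ends play the same strategy. Choose the strategies of $P$ to maximize

$$\Psi=\sigma e(\boldsymbol x)-\sum_{v\in F}g(s_v).$$

Write $p_v=p^{s_v}$. For $i\in P$, let

$$\bar n_i(a)=|\{j\in N_i\setminus F:x_j=a\}|+\sum_{v\in N_i\cap F}p_v(a).$$

Suppose that $i\in P$ switches from $a=x_i$ to $b\ne a$. For each $v\in N_i\cap F$, the entry $s_v(a)$ changes by $\sigma$ and $s_v(b)$ changes by $-\sigma$. By (1), $g(s_v)$ increases by at most $-\sigma(p_v(b)-p_v(a))+1/\tau$. There are at most $k$ such players $v$, and $\Psi$ cannot increase. Therefore

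$$\sigma\big(\bar n_i(b)-\bar n_i(a)\big)\le k/\tau=\sqrt k.$$

Now choose the strategies of $F$ by Lemma 1. Since $F$ has no internal edges, the vectors $s_v$ are unaffected, and (2) bounds every regret in $F$ by $\sqrt k$. For $i\in P$, each count $n_i(a)$ is within $11\sqrt k$ of $\bar n_i(a)$, so its regret is at most $23\sqrt k$. ∎

## 4. Regret analysis: Special network structures

Our constructions are two-strategy CR games. We write the strategies as $\pm1$ and put $h_i=\sum_{j\in N_i}x_j$. Then

$$\operatorname{reg}_i=\max\{0,-x_ih_i\}\quad(i\in C),\qquad \operatorname{reg}_i=\max\{0,x_ih_i\}\quad(i\in R).\tag{3}$$

### 4.1. Bipartite network

The square-root example follows the random matching pennies construction of Azrieli and Shmaya (2013). It uses the double counting behind Result 3 of Pei et al. (2026). We include it to cover all parameters.

**Proposition 2.** *For all $k\ge1$ and $\ell\ge0$, some CR game $G\in\mathcal G_2(k,\ell)$ has $\rho(G)\ge\sqrt k/108-\ell$. For $\ell=0$, it has only CR edges.*

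*Proof.* First let $\ell=0$. If $k\le108^2$, a single CR edge suffices. Otherwise take $k$ conformists and $w=\lfloor k/8\rfloor$ rebels, so that $w\ge\max\{64,k/9\}$. Include each CR edge independently with probability $1/2$.

Fix the strategies of the rebels. The sums $h_i$, $i\in C$, are independent, and each is a translate of a binomial variable with parameters $w$ and $1/2$. No value has probability above $0.8/\sqrt w$, so

$$\mathbb P\big(|h_i|<\sqrt w/4\big)\le\big(\sqrt w/2+1\big)\,0.8/\sqrt w\le1/2.$$

By Hoeffding's inequality, with probability at least $1-e^{-k/8}$, at least $k/4$ conformists have $|h_i|\ge\sqrt w/4$. Since $2^we^{-k/8}<1$, some network has this property for every profile.

On this network $\sum_{i\in C}x_ih_i=\sum_{i\in R}x_ih_i$. By (3), the total regret is $\frac12\sum_i|h_i|\ge k\sqrt w/32$. There are at most $9k/8$ players, so one of them has regret at least $\sqrt w/36\ge\sqrt k/108$.

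For general $\ell$, take $\ell+1$ copies of this game and join the copies of each conformist into a clique. Each regret changes by at most $\ell$. ∎

### 4.2. Blocks and hubs

We turn to the main construction. Fix integers $\ell,t\ge0$ and $q\ge\ell+1+t$ such that

$$L:=\ell+1-t>0.$$

**Definition 3.** A *block* consists of a clique of $\ell+1$ conformists and $q$ pairwise nonadjacent rebels, with all edges between the two groups. A *block-hub game* consists of $J$ disjoint blocks and a further set $H$ of rebels, called *hubs*. The hubs are partitioned into cliques. For each block $i$ there is a set $U_i\subseteq H$, and every rebel of that block is joined to every hub in $U_i$. There are no other edges.

In such a game, each conformist has $\ell$ conformist neighbors and $q$ rebel neighbors. Each rebel has at most $\ell+1$ conformist neighbors.

Write $z_j$ for the strategy of hub $j$, and $z(U)=\sum_{j\in U}z_j$. We call $f=z(U_i)$ the *signal* of block $i$. On their own, the rebels of a block would oppose the signal. The conformist clique reverses this response, so that the rebels follow a moderate signal. Every hub then tends to see its own strategy reflected back. The hubs can escape by making most signals very small or enough signals very large, and we will choose the network to prevent both.

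Define

$$\psi(f)=\begin{cases}f^2-2t|f|,&|f|<L,\\-q|f|,&|f|\ge L.\end{cases}$$

**Lemma 2.** *Consider a block in a $t$-equilibrium. Let $f$ be its signal and $Y$ the sum of the strategies of its rebels. If $|f|<L$, then $|Y-f|\le2t-1$. In all cases, $fY\ge\psi(f)$.*

*Proof.* Let $X$ be the sum of the strategies of the conformists in the block. A conformist $v$ has $h_v=X-x_v+Y$, and a rebel $u$ of the block has $h_u=X+f$. By (3),

$$x_v(X+Y)\ge1-t,\qquad x_u(X+f)\le t.\tag{4}$$

Assume $|f|<L$. Suppose that $X+f>t$. Then every rebel of the block plays $-1$, and $X+Y\le\ell+1-q\le-t$. By (4), no conformist plays $1$. Thus $X=-(\ell+1)$ and $f>\ell+1+t$, a contradiction. The case $X+f<-t$ is symmetric, so $|X+f|\le t$.

It follows that $|X|<L+t=\ell+1$, so both strategies occur in the conformist clique. Now (4) gives $|X+Y|\le t-1$. Therefore $|Y-f|\le2t-1$, and $fY\ge f^2-2t|f|$.

If $|f|\ge L$, the last claim follows from $|Y|\le q$. ∎

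**Lemma 3.** *In every $t$-equilibrium of a block-hub game,*

$$\sum_K z(K)^2+\sum_{i=1}^J\psi\big(z(U_i)\big)\le(t+1)|H|,\tag{5}$$

*where $K$ ranges over the hub cliques.*

*Proof.* Let $Y_i$ be the sum of the strategies of the rebels in block $i$. A hub $j\in K$ has $h_j=z(K)-z_j+\sum_{i:\,j\in U_i}Y_i$. Summing $z_jh_j\le t$ over all hubs gives

$$\sum_Kz(K)^2-|H|+\sum_iz(U_i)Y_i\le t|H|.$$

Now apply Lemma 2. ∎

We record two bounds on $\psi$. Put $\kappa=1+(q-2t)/L$. For every integer $j\ge1$,

$$|\psi(f)|\le q|f|,\qquad \psi(f)\ge f^2-2t|f|-\kappa\,\frac{f^{2j}}{L^{2j-2}}.\tag{6}$$

The first bound follows from $q\ge L+2t$. The second is clear for $|f|<L$. For $|f|\ge L$, it follows from $f^2+(q-2t)|f|\le\kappa f^2\le\kappa f^{2j}/L^{2j-2}$.

**Theorem 2.** *Let $\ell,t,q,L,\kappa$ be as above, and suppose that $\kappa(9t)^4\le2L^4$. Then some block-hub game $G$, with a number of players polynomial in $q$, has $\rho(G)>t$. In particular, this holds for $q=\ell+1+t$ whenever $\ell+1\ge10t$.*

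*Proof.* If $q=\ell+1+t$, then $\kappa=2$ and the assumption reads $L\ge9t$. This gives the last sentence.

If $t=0$, take one block and no hubs. In a PNE, Lemma 2 with $f=0$ would give $|Y|\le-1$, which is impossible. From now on let $t\ge1$.

*Step 1: a random signal.* Put $d=7t^2$, and let $W$ be a sum of $d$ independent uniform signs. Then $\mathbb EW^2=d$, $\mathbb E|W|\le\sqrt d$, and $\mathbb EW^6=15d^3-30d^2+16d\le15d^3$. By (6) with $j=3$,

$$\mathbb E\psi(W)\ge d-2t\sqrt d-\frac{15\kappa d^3}{L^4}\ge\Big(7-2\sqrt7-\frac{10290}{6561}\Big)t^2>\frac{t^2}8.$$

*Step 2: the network.* Set

$$\gamma=t^2/16,\qquad B=qd,\qquad\Lambda=2(B/\gamma)^2=2(112q)^2,\qquad M=(\Lambda dB)^2.$$

Take $d$ hub cliques of size $M$ and $J=\Lambda dM$ blocks. The number of players is polynomial in $q$. Form each $U_i$ by choosing one hub uniformly from each clique, with all choices independent. Every signal lies in $[-d,d]$, where $|\psi|\le B$.

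Fix $z\in\{-1,1\}^H$. The strategy of a random hub in $K$ is at total variation distance $|z(K)|/(2M)$ from a uniform sign. By Step 1,

$$\mathbb E\psi\big(z(U_i)\big)\ge2\gamma-\frac BM\sum_K|z(K)|.$$

The variables $\psi(z(U_i))$ are independent and lie in $[-B,B]$. By Hoeffding's inequality, their sum falls at least $J\gamma$ below its mean with probability at most

$$\exp\big(-J\gamma^2/(2B^2)\big)=e^{-dM}.$$

There are only $2^{dM}$ vectors $z$. We can therefore fix the sets $U_i$ so that, for every $z$,

$$\sum_i\psi\big(z(U_i)\big)>\Lambda\gamma dM-\sqrt M\sum_K|z(K)|.$$

*Step 3: no $t$-equilibrium exists.* Each hub clique satisfies $z(K)^2-\sqrt M|z(K)|\ge-M/4$. Hence, for every $z$, the left side of (5) exceeds $(\Lambda\gamma-1/4)\,dM$. Since $\Lambda\gamma=1568q^2t^2\ge t+2$ and $|H|=dM$, inequality (5) fails. By Lemma 3, the game has no $t$-equilibrium. ∎

### 4.3. Worst-case regret

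We can now match the upper bounds of Section 3.

**Theorem 3.** *Let $m\ge2$ and $0\le\ell<k$. Then*

$$\frac1{1200}\min\{k-\ell,\ \ell+\sqrt k\}\le\rho_m(k,\ell)\le23\min\{k-\ell,\ \ell+\sqrt k\}.$$

*If also $\ell+1\ge10k/11$, then $\rho_m(k,\ell)=k-\ell$. For $m=2$, the lower bounds hold already for CR games.*

*Proof.* Proposition 1(ii) and Theorem 1 give the upper bounds.

For the lower bounds, first let $m=2$, and let $\rho^*$ be the supremum of $\rho(G)$ over CR games in $\mathcal G_2(k,\ell)$. Apply Theorem 2 with

$$t=\min\big\{k-\ell-1,\ \lfloor(\ell+1)/10\rfloor\big\},\qquad q=\ell+1+t\le k.$$

The resulting game lies in $\mathcal G_2(k,\ell)$, so $\rho^*\ge t+1$.

If $t=k-\ell-1$, then $\rho^*\ge k-\ell$. This case applies whenever $\ell+1\ge10k/11$, which proves the exact value. Otherwise $\ell\le10\rho^*$. Proposition 2 then gives $\sqrt k\le108(\rho^*+\ell)\le1188\rho^*$, and so $\ell+\sqrt k\le1200\rho^*$.

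Now let $m\ge3$. Take a CR game $G\in\mathcal G_2(k,\ell)$ with strategies $a_1,a_2$ and maximum degree $\Delta$. For each $a\in A$, add $2\Delta$ stubborn agents playing $a$. Join every conformist to those playing $a_1$ or $a_2$, and every rebel to those playing $a_3,\dots,a_m$. The new game $G'$ lies in $\mathcal G_m(k,\ell)$.

A conformist or rebel who plays outside $\{a_1,a_2\}$ has regret at least $\Delta\ge\rho(G)$. If there is no such player, the differences $n_i(a_1)-n_i(a_2)$ are the same as in $G$, so each regret is at least its value in $G$. Hence $\rho(G')\ge\rho(G)$. ∎

**Corollary 1.** *Let $m\ge2$ and $k\ge1$. Among $m$-strategy CRS games of CR-degree at most $k$, the largest value of $\rho$ is greater than $k/11$ and at most $k$. Among those without CC edges, and also among those without RR edges, it lies between $\sqrt k/108$ and $23\sqrt k$.*

*Proof.* Theorem 3 with $\ell=\lceil10k/11\rceil-1$ gives a game with $\rho=\lfloor k/11\rfloor+1$, and Proposition 1(i) gives the upper bound $k$. The second statement follows from Theorem 1 and Proposition 2 with $\ell=0$. For $m\ge3$, add stubborn agents as in the preceding proof. ∎

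The linear lower bound holds at every positive level of homophily below one half.

**Corollary 2.** *For every $\theta\in(0,1/2)$ there is $\varepsilon>0$ with the following property. For all large integers $D$ with $\theta D$ an integer, there is a two-strategy CR game of CR-degree at most $D$ with $\rho>\varepsilon D$, in which every conformist has exactly $D$ neighbors and exactly $\theta D$ of them are conformists.*

*Proof.* Take $\ell=\theta D$, $q=(1-\theta)D$, and $t=\lfloor\varepsilon D\rfloor$, where $2\varepsilon\le\min\{\theta,1-2\theta\}$. For large $D$ we have $q\ge\ell+1+t$, $L\ge\theta D/2$, and $\kappa\le1+2/\theta$. Theorem 2 applies as soon as $(1+2/\theta)(18\varepsilon/\theta)^4\le2$. ∎

For comparison, such games have $\rho\le23\sqrt D$ when $\theta=0$, by Theorem 1. They have a PNE when $\theta\ge1/2$, by Theorem 1(ii) of Pei et al. (2026).

### 4.4. Computational hardness

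Proposition 1(i) finds a $k$-equilibrium in polynomial time. We show that, unless P = NP, this guarantee can be improved by at most a constant factor, even for games that have a PNE. Earlier NP-completeness results for two strategies cover $t$-equilibria with $t\le2$ (Cao and Yang, 2014; Shen and Lin, 2021).

As Charikar et al. (2011) do for discrepancy, we start from set splitting. An instance is a list of four-element sets of variables. An assignment of signs *splits* a set if its four signs sum to zero.

**Result 3** (Spielman and Zhang, 2022, Lemma 3.2, building on work of Guruswami). *There is $\eta\in(0,1)$ such that the following is NP-hard. Given an instance in which each variable lies in at most three sets, distinguish the case in which some assignment splits every set from the case in which every assignment leaves at least a fraction $\eta$ of the sets unsplit.*

**Result 4** (Alon, 2021). *For every fixed even $D\ge4$ and all sufficiently large $\mu$, one can construct in polynomial time a $D$-regular graph on $\mu$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}+1$.*

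**Theorem 4.** *There is an absolute constant $c_0$ such that the following holds for every fixed integer $t\ge1$. Among two-strategy CR games of CR-degree at most $c_0t$, it is NP-hard to distinguish games that have a PNE from games with $\rho\ge t$.*

*Proof.* *Parameters.* Put $d=\lceil4t^2/\eta\rceil$. Let $\ell+1$ be the least even integer that is at least $28\sqrt d+t$, and put $q=\ell+1+2t$. Then $q$ is even, $q=O(t)$, $L\ge28\sqrt d$, and $\kappa\le3$. Put $B=4qd$.

Choose an even $D\ge2d(t+1)$ so large that $\lambda=(2\sqrt{D-1}+1)/D$ satisfies $5^dd\lambda B\le1$. Put $\Lambda=D^{d-1}$. All these numbers depend only on $t$.

*Construction.* Take an instance from Result 3 and discard unused variables. Replace it by an even number of disjoint copies of itself, so that the number $\mu$ of sets exceeds a sufficiently large constant depending on $t$. Divide the variables into three classes according to the number of sets that contain them. If the instance can be fully split, then it has a splitting assignment with sum zero on each class: use a solution on half of the copies and its negative on the others.

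The hubs form $d$ layers, each a copy of the set of variables. In each layer, each class is a hub clique. Thus $|H|\le4d\mu$, and there are at most $3d$ hub cliques.

Place the graph of Result 4 on the $\mu$ sets. For every walk $(Q_1,\dots,Q_d)$ in it, create a block whose set $U_i$ is the union, over $g=1,\dots,d$, of the copy of $Q_g$ in layer $g$. This gives a block-hub game $G$ with $J=\Lambda\mu$ blocks. The output $G'$ is obtained by deleting a perfect matching from each conformist clique. It has CR-degree $q=O(t)$ and is built in polynomial time.

*Splittable instances.* Use the above assignment in every layer, so that all signals and all sums $z(K)$ vanish. In each block, let half of the rebels play each strategy, and let the ends of each deleted edge play opposite strategies. Every player in a block then has $h_i=0$, and every hub has $h_j=-z_j$. By (3), this is a PNE of $G'$.

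*Unsplittable instances.* Suppose that every assignment leaves at least a fraction $\eta$ of the sets unsplit, and fix $z\in\{-1,1\}^H$. Independently for each layer $g$, let $\xi_g$ be the sum of $z$ over a uniformly random set in that layer. Then $\xi_g\in\{0,\pm2,\pm4\}$ and $\mathbb E\xi_g^2\ge4\eta$. The means $b_g=\mathbb E\xi_g$ satisfy

$$\sum_g|b_g|\le\frac3\mu\sum_K|z(K)|,$$

because all hubs of one clique lie in the same number of sets.

Independently, with probability $|b_g|/(4+|b_g|)\le|b_g|/4$, replace $\xi_g$ by $-4\operatorname{sgn}(b_g)$. The modified variables have mean zero and second moment in $[4\eta,16]$. Let $W$ be their sum and $V=\mathbb EW^2$. Then $16t^2\le V\le16d$ and $\mathbb EW^4\le3V^2+16V\le4V^2$. Since $L^2\ge48V$, inequality (6) with $j=2$ gives

$$\mathbb E\psi(W)\ge V-2t\sqrt V-12V^2/L^2\ge V/4\ge4.$$

As $|\psi|\le B$ on $[-4d,4d]$, undoing the replacements gives

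$$\mathbb E\psi\Big(\sum_g\xi_g\Big)\ge4-\frac{3B}{2\mu}\sum_K|z(K)|.$$

We next pass from independent sets to walks. The probability that a random walk produces a given sequence of $d$ values has the form

$$\mu^{-1}\mathbf 1^{\top}\Pi_dT\Pi_{d-1}\cdots T\Pi_1\mathbf 1,$$

where $T$ is the transition matrix and the $\Pi_g$ are coordinate projections. The matrix $T$ is within $\lambda$ of $\mu^{-1}\mathbf 1\mathbf 1^\top$ in operator norm, and all the matrices involved have norm at most one. Replacing the factors $T$ one at a time shows that this probability is within $d\lambda$ of its value under independence.

There are at most $5^d$ sequences of values. The average of $\psi(z(U_i))$ over the blocks is therefore within $5^dd\lambda B\le1$ of $\mathbb E\psi(\sum_g\xi_g)$. With $\beta=3B\Lambda/2$, the left side of (5) is at least

$$3\Lambda\mu+\sum_K\big(z(K)^2-\beta|z(K)|\big)\ge3\Lambda\mu-\tfrac34d\beta^2.$$

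For large $\mu$, this exceeds $2\Lambda\mu\ge4d(t+1)\mu\ge(t+1)|H|$. By Lemma 3, $\rho(G)\ge t+1$. Deleting the matchings changes each regret by at most one, so $\rho(G')\ge t$. ∎

## 5. Discussion

### 5.1. Concluding remarks

Our results show how far Theorem 1 of Pei et al. (2026) extends when its assumptions are relaxed. Allowing $k$ CR edges per player can force regret linear in $k$. In the class $\mathcal G_m(k,\ell)$, falling short of the one-half condition by $k-\ell$ neighbors can force regret exactly $k-\ell$, provided that $\ell+1\ge10k/11$.

The results also qualify the view that conformist neighbors bring a game closer to equilibrium. In the worst case, their effect is not monotone. As $\ell$ grows from $0$ to $k$, the regret rises from order $\sqrt k$ to order $k$, and then falls to zero. Regret of larger order than $\sqrt k$ requires CC, RR, and CR edges together.

### 5.2. Future studies

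First, Corollary 1 leaves the best constant between $1/11$ and $1$. It would also be interesting to find the full range of $\ell$ for which $\rho_m(k,\ell)=k-\ell$.

Second, Theorem 1 treats the two types symmetrically, but our hubs have very many rebel neighbors. We do not know whether the term $\ell$ in that theorem is needed when $\ell$ bounds the number of rebel neighbors of a rebel.

Third, our examples for $m\ge3$ use stubborn agents. The dependence on $m$ for CR games remains open.

Finally, the networks in Theorem 2 have polynomial size, but we have not optimized the exponent. For two strategies, the upper bound of Azrieli and Shmaya (2013) shows that regret of order $k$ requires $\Omega(k^2/\log k)$ players.
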